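# Necessary and Sufficient Conditions for Well-posed Non-convex Sparse Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which penalty terms make Tikhonov regularisation on $\ell^2$ well-posed for all injective bounded linear operators. For penalties $\sum_\lambda\phi_\lambda(x_\lambda)$ with non-negative, lower semi-continuous $\phi_\lambda$ vanishing at zero, two explicit conditions are necessary and sufficient. Under a monotonicity assumption, injectivity can be dropped. The conditions are strictly weaker than coercivity: weighted $\ell^0$, SCAD and MCP penalties are well-posed for all operators if and only if the weights tend to infinity.

If the conditions fail, the penalty has an explicit finite critical level. Solutions below this level are recovered for every injective operator. In contrast, for every injective operator with non-closed range, expressed in a generic orthonormal basis, no parameter choice recovers a solution above the level. In such a basis, arbitrarily small noise can destroy the existence of minimisers already at the level itself.

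**MSC:** 65J20, 47A52.

**Keywords:** Tikhonov regularisation, sparsity, well-posedness, converse results.

## 1 Introduction

A common approach to an ill-posed equation $Ax=y$ with a sparse solution is the minimisation of

$$\mathcal T_\alpha(x,y)=\|Ax-y\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\sum_\lambda w_\lambda\phi(x_\lambda).$$

Grasmair [6], extending work of Bredies and Lorenz [2], gave conditions on $\phi$ and the weights under which minimisers exist, are stable, and converge as the noise vanishes. For bounded weights he proved that these conditions are necessary for weak lower semi-continuity and coercivity of $\mathcal R$. This leaves open the case of unbounded weights, and also the question whether coercivity is needed for well-posedness at all.

Later extensions to coefficient-dependent penalties [5, 9] also rely on coercivity. In particular, the SCAD and MCP penalties [3, 15] are excluded in [5]. On the negative side, Lorenz [8, Sec. 5.2] constructed an operator for which unweighted $\ell^0$ regularisation has no minimiser. Accordingly, the $\ell^0$ term has been combined with a hard constraint [6] or with a convex penalty [14]. Necessary conditions of a different kind, centred on the notion of convergence in the data space, are studied in [10].

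In this paper we find the exact range of validity of the well-posedness results of [6] for injective operators, and for all operators if $\phi$ is monotone on each half-line. The answer is governed by one number, the critical level of $\mathcal R$. The lower bounds require no specially designed operator. They hold for any given injective operator with non-closed range, once the coefficients are taken in a generic orthonormal basis.

## 2 Overview of the Results

All spaces are real, $\ell^2=\ell^2(\mathbb N)$ has the standard basis $(e_\lambda)$, and an *operator* is a bounded linear map from $\ell^2$ to a Hilbert space $Y$. Minimisers are always global. We call $\mathcal R\colon\ell^2\to[0,+\infty]$ *admissible* if it is proper and weakly sequentially lower semi-continuous. It has the *Radon–Riesz property* if $x^{(k)}\rightharpoonup x$ and $\mathcal R(x^{(k)})\to\mathcal R(x)<\infty$ together imply $\|x^{(k)}-x\|\to0$.

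The method is *well-posed for $A$* if the conclusions of [6, Props. 4.1–4.3] hold. With $x^{(k)}$ denoting arbitrary minimisers of $\mathcal T_{\alpha_k}(\cdot,y^{(k)})$, these are:

- **W1** $\mathcal T_\alpha(\cdot,y)$ has a minimiser for all $\alpha>0$ and $y\in Y$.
- **W2** If $\alpha_k\to\alpha>0$ and $y^{(k)}\to y$, then, along a subsequence, $x^{(k)}\to x$ and $\mathcal R(x^{(k)})\to\mathcal R(x)$ for a minimiser $x$ of $\mathcal T_\alpha(\cdot,y)$.
- **W3** If $y\in A(\operatorname{Dom}\mathcal R)$, $\alpha_k\to0$ and $\|y^{(k)}-y\|^2/\alpha_k\to0$, then the same convergence holds for an $\mathcal R$-minimising solution $x$ of $Ax=y$.

We say that a sequence *escapes* if $\|x^{(k)}\|\to\infty$ and $x^{(k)}/\|x^{(k)}\|\rightharpoonup0$. The *critical level* of $\mathcal R$ is

$$\rho:=\inf\Big\{\liminf_k\mathcal R(x^{(k)}):(x^{(k)})\text{ escapes}\Big\}\in[0,+\infty].$$

We prove that an admissible $\mathcal R$ gives a well-posed method for all injective operators if and only if $\rho=+\infty$ and $\mathcal R$ has the Radon–Riesz property (Theorem 6.1).

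Our main interest lies in separable penalties

$$\mathcal R(x)=\sum_\lambda\phi_\lambda(x_\lambda),\qquad\phi_\lambda\colon\mathbb R\to[0,+\infty].\tag{1}$$

By the *weighted case* we mean $\phi_\lambda=w_\lambda\phi$, where $w_\lambda>0$ and $\phi(\hat t)<\infty$ for some $\hat t\ne0$. Put $m(t):=\min\{t^2,1\}$ and

$$L:=\sup_N\,\inf\{\phi_\lambda(t):\lambda>N,\ |t|>N\},\qquad a_\lambda(c):=\sup_{t\in\mathbb R}\big(m(t)-c\,\phi_\lambda(t)\big).$$

We use the following conditions:

- **D1** Every $\phi_\lambda$ is lower semi-continuous and vanishes at zero.
- **D2** $L=+\infty$.
- **D3** $\sum_\lambda a_\lambda(c)<\infty$ for some $c>0$.

Under D1 we have $0\le a_\lambda(c)\le1$, and $\mathcal R$ is admissible, being the supremum of its partial sums. We show that then $\rho=L$ if D3 holds, and $\rho=0$ otherwise (Proposition 3.3). In the weighted case, under D3, this reads

$$\rho=\Big(\liminf_{\lambda\to\infty}w_\lambda\Big)\Big(\liminf_{|t|\to\infty}\phi(t)\Big).\tag{2}$$

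Given D1, conditions D2 and D3 are necessary even for the existence of minimisers, for one fixed injective operator with non-closed range in all orthonormal bases. They are sufficient for W1–W3 for every operator with the *finite basis injectivity* (FBI) property, that is, without non-zero finitely supported vectors in its kernel (Theorem 6.2). The FBI property is not needed if the following holds:

- **M** For all $\lambda$ and $t\neq0$, the quantity $\liminf_{s\to+\infty}\phi_\lambda(st)$ is positive and at least $\phi_\lambda(t)$.

A finite $\rho$ is a sharp threshold. Under D1, an element $x^\dagger\in\operatorname{Dom}\mathcal R$ is recovered for all injective operators precisely when $\mathcal R(x^\dagger)<\rho$ (Corollary 6.4). The negative results concern generic bases and cannot be extended to all bases: for $\ell^0$ regularisation in a singular basis, minimisers always exist [8, Sec. 5.1].

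For comparison, [6] treats the weighted case under D1 and two further conditions. Condition C2 requires $\phi(t)\to\infty$ as $|t|\to\infty$. Condition C3 requires $\phi(t)\ge C|t|^{2p}/(1+|t|^{2p})$ and $(w_\lambda^{-1})\in\ell^q$, where $p=1+1/q$ and $0<q\le\infty$. It implies D3: we have $\phi\ge\frac C2m^p$, so $a_\lambda(2/C)\le w_\lambda^{-q}$ if $p>1$, and $a_\lambda(c)=0$ for large $c$ if $p=1$.

**Example 2.1 (Bounded Penalties).** Let $\phi$ be the $\ell^0$ penalty, the capped $\ell^1$ penalty $\min\{|t|,1\}$, the function $|t|/(1+|t|)$, SCAD, or the MCP penalty $1-(1-|t|)_+^2$. Each is bounded, monotone on both half-lines, and at least a positive multiple of $m$. Hence $\rho=\sup\phi\cdot\liminf_\lambda w_\lambda$. The method is well-posed for all operators if and only if $w_\lambda\to\infty$, however slowly, although $\mathcal R$ is never coercive.

For MCP with $w_\lambda=1$, every sparse $x^\dagger$ with $\mathcal R(x^\dagger)<1$ is recovered at a linear rate for every injective operator (Proposition 4.4). Yet for every compact injective operator, every orthonormal basis has arbitrarily small Hilbert–Schmidt perturbations in which no $x^\dagger$ with $\mathcal R(x^\dagger)>1$ can be recovered (Proposition 5.3 and Theorem 5.5). ■

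**Example 2.2 (Powers).** Let $\phi(t)=|t|^r$ with $r>2$. Then $a_\lambda(c)=C_r(cw_\lambda)^{-2/(r-2)}$ if $cw_\lambda\ge1$, and $a_\lambda(c)\ge C_r>0$ otherwise. Thus D3 means $\sum_\lambda w_\lambda^{-2/(r-2)}<\infty$. The sufficient condition in [6, Ex. 2.1] is therefore also necessary. ■

**Example 2.3 (Logarithmic Weights).** Let $\phi(t)=t^2/\log(e/|t|)$ for $0<|t|\le1$, and $\phi(t)=t^2$ otherwise. Then

$$\tfrac12e^{-4cw_\lambda}\le a_\lambda(c)\le e^{2-2cw_\lambda}.$$

For the lower bound insert $t=e^{-2cw_\lambda}$. For the upper bound note that, if $cw_\lambda>1$, only $|t|<e^{1-cw_\lambda}$ gives positive values. Hence well-posedness for all operators holds exactly when $\sum_\lambda e^{-cw_\lambda}<\infty$ for some $c$. The weights $w_\lambda=\log(1+\lambda)$ qualify, but violate C3. ■

**Example 2.4 (Variable Exponents).** Let $\phi_\lambda(t)=|t|^{p_\lambda}$ with $0<p_\lambda\le1$. Then $a_\lambda(1)=0$, so $\rho=+\infty$ if $\inf_\lambda p_\lambda>0$ and $\rho=1$ otherwise. In [9, Rem. 4.6] it is observed that coercivity is lost for $p_\lambda\to0$. Our results show that the existence of minimisers is then lost as well, for suitable injective operators. ■

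## 3 The Critical Level

We first explain the role of $\rho$ and then compute it for separable penalties.

**Lemma 3.1.** *Let $A$ be injective, $b<\rho$ and $B>0$. Then the set $\{x:\mathcal R(x)\le b,\ \|Ax\|\le B\}$ is bounded. Moreover, a bounded sequence with $Ax^{(k)}\to Ax$ converges weakly to $x$.*

*Proof.* The second claim holds because every weak cluster point $z$ satisfies $Az=Ax$. If the set contained a sequence with $\|x^{(k)}\|\to\infty$, then $A(x^{(k)}/\|x^{(k)}\|)\to0$. By the second claim the sequence would escape, contradicting $b<\rho$. □

In the rest of this section, $\mathcal R$ has the form (1) and D1 holds. Whenever D3 holds, we fix a corresponding $c$ and write $a_\lambda=a_\lambda(c)$. For $T\ge1$ we then have

$$t^2\le T^2m(t)\le T^2\big(c\,\phi_\lambda(t)+a_\lambda\big)\qquad\text{whenever }|t|\le T.\tag{3}$$

**Lemma 3.2 (Bounded Tails).** *Assume D3 and let $0\le b<L$. There exist $N$ and $B$ such that $\mathcal R(x)\le b$ implies $\sum_{\lambda>N}x_\lambda^2\le B$.*

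*Proof.* Choose $N\ge1$ with $\phi_\lambda(t)>b$ for $\lambda>N$ and $|t|>N$. If $\mathcal R(x)\le b$, then $|x_\lambda|\le N$ for $\lambda>N$. By (3) we may take $B=N^2(cb+\sum_\lambda a_\lambda)$. □

**Proposition 3.3 (Value of the Critical Level).** *If D3 holds, then $\rho=L>0$. Otherwise $\rho=0$. In the weighted case, D3 implies that both factors in (2) are positive and that (2) holds.*

*Proof.* Assume D3. Since $c\,\phi_\lambda(t)\ge1-a_\lambda$ for $|t|\ge1$, and $a_\lambda\to0$, we have $L\ge1/c$. If $L<\infty$, choose $\lambda_k>k$ and $|t_k|>k$ with $\phi_{\lambda_k}(t_k)\le L+1/k$. The sequence $(t_ke_{\lambda_k})$ escapes, so $\rho\le L$.

Suppose that an escaping sequence satisfies $\mathcal R(x^{(k)})\le b<L$, and take $N$ from Lemma 3.2. The first $N$ coordinates of $x^{(k)}/\|x^{(k)}\|$ tend to zero by weak convergence, and the remaining part tends to zero in norm. This is impossible for unit vectors. Thus $\rho=L$.

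Now assume that D3 fails, and fix $k\in\mathbb N$. Then $\sum_{\lambda>k}a_\lambda(k^2)=\infty$. Choose $t_\lambda$ with

$$m(t_\lambda)-k^2\phi_\lambda(t_\lambda)\ge\tfrac12a_\lambda(k^2)\ge0.$$

The series $\sum_{\lambda>k}m(t_\lambda)$ diverges and its terms are at most one. Hence some finite set $\Gamma\subset\{\lambda>k\}$ satisfies $k\le\sum_{\lambda\in\Gamma}m(t_\lambda)\le k+1$. The vector $x^{(k)}:=\sum_{\lambda\in\Gamma}t_\lambda e_\lambda$ has $\|x^{(k)}\|^2\ge k$ and $\mathcal R(x^{(k)})\le(k+1)/k^2$, and its first $k$ coordinates vanish. These vectors escape, so $\rho=0$.

In the weighted case, D3 gives $cw_\lambda\phi(t)\ge m(t)-a_\lambda$. Taking $t=\hat t$ shows $\liminf_\lambda w_\lambda>0$. Fixing $\lambda$ with $a_\lambda<1$ shows $\inf_{|t|\ge1}\phi(t)>0$. The infimum defining $L$ then factorises, which gives (2). □

**Remark 3.4 (Coercivity).** In the weighted case, $\mathcal R$ is coercive if and only if C2 and D3 hold. Indeed, coercivity gives C2 by testing with $te_1$, and it gives D3 because $\rho=+\infty$. Conversely, C2 and $\inf_\lambda w_\lambda>0$ bound $\|x\|_{\ell^\infty}$ on sublevel sets, and (3) then bounds $\|x\|$. This completes [6, Prop. 3.6] for unbounded weights.

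The form of D3 and the block construction above come from the classical inclusion theorems for Musielak–Orlicz classes [11]. A related criterion for variable exponents, due to Nakano, is used in [9]. ■

The next proof adapts that of [6, Prop. 3.7].

**Proposition 3.5 (Radon–Riesz Property).** *If D3 holds, then $\mathcal R$ has the Radon–Riesz property.*

*Proof.* Let $x^{(k)}\rightharpoonup x$ and $\mathcal R(x^{(k)})\to\mathcal R(x)<\infty$, and let $T\ge1$ bound all $\|x^{(k)}\|$. Lower semi-continuity of the first $N$ terms gives

$$\limsup_k\sum_{\lambda>N}\phi_\lambda(x^{(k)}_\lambda)\le\sum_{\lambda>N}\phi_\lambda(x_\lambda).$$

By (3),

$$\limsup_k\sum_{\lambda>N}(x_\lambda^{(k)})^2\le T^2\sum_{\lambda>N}\big(c\,\phi_\lambda(x_\lambda)+a_\lambda\big).$$

The right-hand side tends to zero as $N\to\infty$. Together with coordinatewise convergence, this yields norm convergence. □

## 4 Well-posedness below the Critical Level

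Throughout this section we assume one of the following:

- **(a)** $\mathcal R$ is admissible and has the Radon–Riesz property, and $A$ is injective.
- **(b)** $\mathcal R$ has the form (1), D1 and D3 hold, and either $A$ has the FBI property or M holds.

The following lemma replaces coercivity. Moving along a kernel direction, as in its proof, is a familiar device in finite-dimensional non-coercive minimisation (see [1], and [12] for the $\ell^0$ penalty).

**Lemma 4.1.** *Let $(Ax^{(k)})$ be bounded and $\limsup_k\mathcal R(x^{(k)})<\rho$. Then either $(x^{(k)})$ is bounded, or there are $z\in\ell^2$ and a subsequence along which*

$$Ax^{(k)}\rightharpoonup Az\qquad\text{and}\qquad\mathcal R(z)<\liminf_k\mathcal R(x^{(k)}).$$

*Proof.* In case (a) the sequence is bounded by Lemma 3.1. Consider case (b) and assume that it is unbounded. By Lemma 3.2 we can pass to a subsequence for which there are a finite set $J\neq\emptyset$ and signs $\tau_\lambda$ with the following properties: $\tau_\lambda x_\lambda^{(k)}\to+\infty$ for $\lambda\in J$, and the part $v^{(k)}$ of $x^{(k)}$ outside $J$ converges weakly to some $v$.

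Write $x^{(k)}=v^{(k)}+p^{(k)}+h^{(k)}$, where $h^{(k)}\in\ker A\cap\ell^2(J)$ and $p^{(k)}$ lies in the orthogonal complement of this space in $\ell^2(J)$. On that finite-dimensional complement $A$ is injective, and $(Ap^{(k)})$ is bounded. So we may assume $p^{(k)}\to p$. It follows that $Ax^{(k)}\rightharpoonup A(v+p)$ and $\tau_\lambda h^{(k)}_\lambda\to+\infty$ for $\lambda\in J$. In particular the FBI property fails, so M holds.

Fix $h=h^{(k)}$ with $\tau_\lambda h_\lambda>0$ for all $\lambda\in J$, and put

$$z:=v+p+sh,\qquad s:=\max_{\lambda\in J}(-p_\lambda/h_\lambda).$$

Then $Az=A(v+p)$, we have $\tau_\lambda z_\lambda\ge0$ on $J$, and $z_\mu=0$ for some $\mu\in J$. Let $L_\lambda:=\liminf_{t\to+\infty}\phi_\lambda(\tau_\lambda t)$. Lower semi-continuity gives

$$\mathcal R(v)+\sum_{\lambda\in J}L_\lambda\le\liminf_k\mathcal R(x^{(k)})<\infty.$$

Condition M gives $\mathcal R(z)\le\mathcal R(v)+\sum_{\lambda\in J\setminus\{\mu\}}L_\lambda$ and $L_\mu>0$. The claim follows. □

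**Proposition 4.2 (Existence and Stability).** *Let $\inf_x\mathcal T_\alpha(x,y)<\alpha\rho$. Then $\mathcal T_\alpha(\cdot,y)$ has a minimiser, and W2 holds at $(\alpha,y)$.*

*Proof.* Lemma 4.1 applies to every minimising sequence. Its second alternative would give $\mathcal T_\alpha(z,y)<\inf_x\mathcal T_\alpha(x,y)$. Hence the sequence is bounded, and a subsequence converges weakly to some $x$. Both terms of $\mathcal T_\alpha$ are weakly sequentially lower semi-continuous. Therefore $x$ is a minimiser and each term converges to its value at $x$. The Radon–Riesz property gives norm convergence.

Now let $x^{(k)}$ be as in W2. Comparison with fixed elements of $\operatorname{Dom}\mathcal R$ shows

$$\limsup_k\mathcal T_{\alpha_k}(x^{(k)},y^{(k)})\le\inf_x\mathcal T_\alpha(x,y).$$

Thus $Ax^{(k)}$ and $\mathcal R(x^{(k)})$ are bounded, and $\mathcal T_\alpha(x^{(k)},y)-\mathcal T_{\alpha_k}(x^{(k)},y^{(k)})\to0$. So $(x^{(k)})$ is a minimising sequence, and the first part applies. □

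**Proposition 4.3 (Convergence).** *Let $r:=\inf\{\mathcal R(x):Ax=y\}<\rho$, let $\alpha_k\to0$, and let $\|y^{(k)}-y\|^2/\alpha_k\to0$. Then minimisers $x^{(k)}$ exist for large $k$, and the conclusion of W3 holds.*

*Proof.* Every solution $x$ satisfies $\mathcal T_{\alpha_k}(x,y^{(k)})=\|y^{(k)}-y\|^2+\alpha_k\mathcal R(x)$. If $\mathcal R(x)<\rho$, this is eventually smaller than $\alpha_k\rho$, so minimisers exist by Proposition 4.2. The same comparison gives $Ax^{(k)}\to y$ and $\limsup_k\mathcal R(x^{(k)})\le r$.

The second alternative of Lemma 4.1 would give a solution with penalty below $r$. Hence a subsequence converges weakly to a solution $x^\dagger$, and along it $r\le\mathcal R(x^\dagger)\le\liminf_k\mathcal R(x^{(k)})$. Thus $\mathcal R(x^{(k)})\to r=\mathcal R(x^\dagger)$, and the Radon–Riesz property applies. □

Linear rates persist below the critical level. The argument is that of [6, Thm. 5.1]. For injective operators we add the observation of Flemming and Gerth [4] that density of the range of $A^*$ can replace a source condition.

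**Proposition 4.4 (Linear Rate).** *Assume (b) in the weighted case. Let $x^\dagger$ be the unique $\mathcal R$-minimising solution of $Ax=y$, with finite support $\Omega$ and $\mathcal R(x^\dagger)<\rho$. Suppose that*

$$\liminf_{t\to x^\dagger_\lambda}\frac{\phi(t)-\phi(x^\dagger_\lambda)}{|t-x^\dagger_\lambda|}>-\infty\qquad\text{for }\lambda\in\Omega,$$

*and that one of the following holds:*

1. *$A$ is injective on $\ell^2(\Omega)$ and $\lim_{t\to0}\phi(t)/|t|=+\infty$.*
2. *$A$ is injective and $\liminf_{t\to0}\phi(t)/|t|>0$.*

*Then there is $C>0$ such that, if $\|y^\delta-y\|\le\delta$ and both $\alpha$ and $\delta^2/\alpha$ are small, every minimiser $x$ of $\mathcal T_\alpha(\cdot,y^\delta)$ satisfies $\|x-x^\dagger\|\le C(\delta^2/\alpha+\alpha)$.*

*Proof.* Split $h=x-x^\dagger$ into its parts $h'$ on $\Omega$ and $h''$ outside $\Omega$. By Proposition 4.3 we may assume $\|h\|$ as small as we wish. There is $b>0$ such that, for every positive $s<\inf_\lambda w_\lambda\cdot\liminf_{t\to0}\phi(t)/|t|$ and all sufficiently small $h$,

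$$\mathcal R(x)-\mathcal R(x^\dagger)\ge s\|h''\|-b\|h'\|.$$

We also have an estimate $\|h'\|\le C_1\|Ah\|+\kappa\|h''\|$ in which $b\kappa<s$ can be arranged. In case 1, the estimate holds for some $\kappa$, and $s$ can be taken arbitrarily large. In case 2, we approximate each $e_\lambda$, $\lambda\in\Omega$, within $\eta$ by some $A^*\omega_\lambda$. Then $|h_\lambda|\le\|\omega_\lambda\|\|Ah\|+\eta\|h\|$, so $\kappa$ can be taken arbitrarily small.

Combining the two estimates, we find $\beta_1,\beta_2>0$ with

$$\|h\|\le\beta_1\big(\mathcal R(x)-\mathcal R(x^\dagger)\big)+\beta_2\|Ah\|\le\beta_1\frac{\delta^2-d^2}{\alpha}+\beta_2(d+\delta),$$

where $d=\|Ax-y^\delta\|$. Maximising over $d$ and using $2\delta\le\delta^2/\alpha+\alpha$ gives the result. □

## 5 Lower Bounds

In this section $\mathcal R$ is any admissible functional, and $K\colon\ell^2\to Y$ is a fixed injective operator with non-closed range. We replace $Y$ by the closure of that range, since a data component orthogonal to it only adds a constant to $\mathcal T_\alpha$.

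Let $\mathcal O$ be the orthogonal group of $\ell^2$. Penalising coefficients in the basis $(Ue_\lambda)$, $U\in\mathcal O$, amounts to taking $A=KU$. The strong operator topology on $\mathcal O$ is induced by the complete metric

$$\sum_\lambda2^{-\lambda}\big(\|Ue_\lambda-Ve_\lambda\|+\|U^*e_\lambda-V^*e_\lambda\|\big).$$

A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal O$. By Baire's theorem, it then holds on a dense set.

**Lemma 5.1.** *There are orthonormal sequences $(f_j)$ in $\ell^2$ and $(g_j)$ in $Y$, and positive numbers $\sigma_j\to0$, with $Kf_j=\sigma_jg_j$ and $\|K^*g_j\|\le2\sigma_j$.*

*Proof.* The operator $(K^*K)^{1/2}$ is injective and not bounded below. Hence its spectral subspace for $(2^{-n-1},2^{-n}]$ is non-zero for infinitely many $n$, say $n_1<n_2<\dots$. Choose a unit vector $f_j$ in the $j$-th of these subspaces, and put $\sigma_j=\|Kf_j\|$ and $g_j=Kf_j/\sigma_j$. The subspaces are mutually orthogonal and invariant under $K^*K$, so both sequences are orthonormal. Finally, $\|K^*Kf_j\|\le2^{-n_j}\sigma_j\le2\sigma_j^2$. □

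**Lemma 5.2.** *Let $(u_k)$ and $(v_k)$ be weakly null sequences of unit vectors. There are $Q_k\in\mathcal O$ with $Q_ku_k=v_k$ and $Q_k\to\mathrm{Id}$ strongly.*

*Proof.* Choose signs $\tau_k$ with $\|u_k-\tau_kv_k\|\ge1$. The reflection with normal $u_k-\tau_kv_k$ maps $u_k$ to $\tau_kv_k$. If $\tau_k=-1$, follow it by the reflection with normal $v_k$. The unit normals involved are weakly null. Hence these reflections, and their products, converge strongly to the identity. □

If $\rho<\infty$, we call $U\in\mathcal O$ *degenerate* if $\{KUx:\mathcal R(x)<b\}$ is dense in $Y$ for every $b>\rho$. Density of this kind is the mechanism of Lorenz's $\ell^0$ example [8, Prop. 5.5]. We now show that it is typical, by a Baire argument of the sort used for universal families [7].

**Proposition 5.3 (Degenerate Bases).** *Let $\rho<\infty$.*

1. *A generic $U\in\mathcal O$ is degenerate.*
2. *Assume in addition that $K$ is compact and that we are in the weighted case with D1 and D3. Then, for all $U_0\in\mathcal O$ and $\varepsilon>0$, some degenerate $U$ satisfies $\sum_\lambda\|Ue_\lambda-U_0e_\lambda\|^2<\varepsilon$.*

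*Proof.* For $z\in\ell^2$ and $n\in\mathbb N$, the set

$$G_{z,n}:=\big\{U\in\mathcal O:\|KUx-Kz\|<1/n\text{ for some }x\text{ with }\mathcal R(x)<\rho+1/n\big\}$$

is open. If $U\in G_{z,n}$ for all $n$ and all $z$ in a countable dense set, then $U$ is degenerate. For Item 1 it is thus enough to show that $G_{z,n}$ is dense.

Let $U\in\mathcal O$. Take an escaping sequence with $\mathcal R(x^{(k)})<\rho+1/n$ and $r_k:=\|x^{(k)}\|>\|z\|$. Choose $j_k\ge k$ with $r_k\sigma_{j_k}\to0$, and then $s_k\in(0,2r_k]$ with $\|z+s_kf_{j_k}\|=r_k$. The unit vectors

$$u_k:=Ux^{(k)}/r_k,\qquad v_k:=(z+s_kf_{j_k})/r_k$$

are weakly null. With $Q_k$ from Lemma 5.2 we obtain $Q_kU\to U$ and

$$KQ_kUx^{(k)}=Kz+s_k\sigma_{j_k}g_{j_k}\to Kz.$$

Hence $Q_kU\in G_{z,n}$ for large $k$.

For Item 2 consider the set of all $U\in\mathcal O$ at finite Hilbert–Schmidt distance from $U_0$. It is complete in that distance, and its intersection with $G_{z,n}$ is open. By Baire's theorem it again suffices to prove density.

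Let $U$ belong to this set. Compactness gives $\|KUe_\lambda\|\to0$. By (2) we can therefore choose first $t_k$ with $|t_k|\to\infty$, and then $\lambda_k\to\infty$, such that

$$\mathcal R(t_ke_{\lambda_k})\to\rho,\qquad t_kKUe_{\lambda_k}\to0.$$

Put $u_k=Ue_{\lambda_k}$ and $v_k=(u_k+z/t_k)/\|u_k+z/t_k\|$. Let $Q_k$ be the plane rotation taking $u_k$ to $v_k$. The Hilbert–Schmidt norm of $Q_kU-U$ equals $\sqrt2\|u_k-v_k\|$, which tends to zero. Moreover, $KQ_kU(t_ke_{\lambda_k})=t_kKv_k\to Kz$. Thus $Q_kU\in G_{z,n}$ for large $k$. □

Next we construct data that are approximated too slowly from below the critical level. The idea is that of the lethargy theorems of approximation theory [13].

**Lemma 5.4.** *Let $\rho<\infty$, $A=KU$ with $U\in\mathcal O$, and $y\in Y$. Let $\delta,\theta,\alpha_0>0$ satisfy $\alpha_0\theta<\delta^2$. Then there is $y^\delta$ with $\|y^\delta-y\|=\delta$ such that*

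$$\mathcal T_\alpha(x,y^\delta)>\alpha\rho\qquad\text{whenever }0<\alpha\le\alpha_0\text{ and }\mathcal R(x)\ge\rho-\theta.$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $\alpha_0\theta<(1-\varepsilon)^2\delta^2$. By Lemma 3.1 the sets

$$S_n:=\{x:\mathcal R(x)\le\rho-2^{-n}\theta,\ \|Ax-y\|\le2\delta\},\qquad n\ge1,$$

are bounded. Take $r_n$ increasing to infinity with $\|x\|\le r_n$ on $S_n$. Choose $j_1<j_2<\dots$ such that

$$|\langle y,g_{j_n}\rangle|+2\sigma_{j_n}r_n\le\varepsilon\delta2^{-n/2},$$

and define

$$y^\delta:=y+\delta\sum_{n\ge1}2^{-n/2}g_{j_n}.$$

Then $\|y^\delta-y\|=\delta$. If $\|x\|\le r_n$ and $i\ge n$, the bound $\|A^*g_{j_i}\|\le2\sigma_{j_i}$ gives $\langle y^\delta-Ax,g_{j_i}\rangle\ge(1-\varepsilon)\delta2^{-i/2}$. By Bessel's inequality,

$$\|Ax-y^\delta\|^2\ge(1-\varepsilon)^2\delta^22^{1-n}>\alpha_0\theta2^{1-n}\qquad\text{for }\|x\|\le r_n.\tag{4}$$

In particular $y^\delta$ is not in the range of $A$, which settles the case $\mathcal R(x)\ge\rho$.

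Otherwise choose $n\ge1$ with $2^{-n}\theta<\rho-\mathcal R(x)\le2^{1-n}\theta$. If $x\in S_n$, then (4) gives $\|Ax-y^\delta\|^2>\alpha(\rho-\mathcal R(x))$. If $x\notin S_n$, then $\|Ax-y\|>2\delta$, and so $\|Ax-y^\delta\|^2>\delta^2>\alpha\theta\ge\alpha(\rho-\mathcal R(x))$. □

**Theorem 5.5 (Failure at the Critical Level).** *Let $\rho<\infty$, let $U$ be degenerate, and let $A=KU$.*

1. *Every minimiser $x$ of $\mathcal T_\alpha(\cdot,y)$, for any $\alpha>0$ and $y\in Y$, satisfies $\mathcal R(x)\le\rho$. In particular, every $x^\dagger$ with $\mathcal R(x^\dagger)>\rho$ has a neighbourhood that contains no minimiser for any data and any parameter.*
2. *For all $y\in Y$ and $\delta,\alpha_0>0$ with $\alpha_0\rho<\delta^2$, there is $y^\delta$ with $\|y^\delta-y\|=\delta$ such that $\mathcal T_\alpha(\cdot,y^\delta)$ has no minimiser for any $0<\alpha\le\alpha_0$.*
3. *Let $\mathcal R(x^\dagger)\ge\rho$ and $\gamma>0$. For every sufficiently small $\delta>0$ there is $y^\delta$ with $\|y^\delta-Ax^\dagger\|=\delta$ such that $\mathcal T_\alpha(\cdot,y^\delta)$ has no minimiser for any $0<\alpha\le\delta^2/\gamma$.*

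*Proof.* Degeneracy gives

$$\inf_x\mathcal T_\alpha(x,y)\le\alpha\rho\qquad\text{for all }\alpha>0\text{ and }y\in Y.\tag{5}$$

Since $\{x:\mathcal R(x)\le\rho\}$ is closed, Item 1 follows.

For Item 2 choose $\theta>\rho$ with $\alpha_0\theta<\delta^2$. Lemma 5.4 yields $y^\delta$ with $\mathcal T_\alpha(x,y^\delta)>\alpha\rho$ for all $x$ and all $\alpha\le\alpha_0$. By (5) the infimum is not attained.

For Item 3 fix $\theta\in(0,\gamma)$. There is $d>0$ such that $\mathcal R(x)\le\rho-\theta$ implies $\|Ax-Ax^\dagger\|\ge d$. Otherwise Lemma 3.1 would provide a sequence in this sublevel set converging weakly to $x^\dagger$, contrary to $\mathcal R(x^\dagger)\ge\rho$.

Let $\delta$ be so small that $\delta<d/2$ and $\rho\delta^2/\gamma<d^2/4$. Apply Lemma 5.4 with $y=Ax^\dagger$ and $\alpha_0=\delta^2/\gamma$, and let $\alpha\le\alpha_0$. If $\mathcal R(x)\ge\rho-\theta$, the lemma gives $\mathcal T_\alpha(x,y^\delta)>\alpha\rho$. For all other $x$ we have $\|Ax-y^\delta\|^2>d^2/4>\alpha\rho$. Again (5) excludes a minimiser. □

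The restriction in Item 2 has the best possible constant. For penalties (1) satisfying D1 we have $\mathcal T_\alpha(0,y^\delta)=\|y^\delta\|^2$. By Propositions 3.3 and 4.2, minimisers therefore exist for every injective operator when $\|y^\delta\|^2<\alpha\rho$.

It remains to show that the Radon–Riesz property is needed as well.

**Proposition 5.6 (Necessity of the Radon–Riesz Property).** *If $\mathcal R$ lacks the Radon–Riesz property, then, for generic $U$, the method is not well-posed for $KU$.*

*Proof.* Take $x^{(k)}\rightharpoonup x^\dagger$ with $\mathcal R(x^{(k)})\to\mathcal R(x^\dagger)<\infty$ and $r_k:=\|x^{(k)}-x^\dagger\|\to r>0$. Let $G_n$ be the open set of all $U\in\mathcal O$ for which there are $\xi\in\ell^2$ and $j\ge n$ with

$$\mathcal R(\xi)<\mathcal R(x^\dagger)+1/n,\qquad\|KU(\xi-x^\dagger)-r\sigma_jg_j\|<\sigma_j/n.\tag{6}$$

Given $U\in\mathcal O$, apply Lemma 5.2 to $u_k=U(x^{(k)}-x^\dagger)/r_k$ and $v_k=f_k$. Then $KQ_kU(x^{(k)}-x^\dagger)=r_k\sigma_kg_k$, so $Q_kU\in G_n$ for large $k$. Hence $G_n$ is dense.

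Let $U\in\bigcap_nG_n$ and $A=KU$, and choose $\xi^{(n)}$ and $j_n$ as in (6). Put $s_n=\sigma_{j_n}$ and $y^{(n)}=A\xi^{(n)}$. Then $s_n\to0$ and $\delta_n:=\|y^{(n)}-Ax^\dagger\|\le(r+1)s_n$. Define

$$d_n:=\delta_n+\big(s_n(\mathcal R(x^\dagger)+1)\big)^{1/2},$$

$$\omega_n:=\sup\big\{\mathcal R(x^\dagger)-\mathcal R(z):\|z-x^\dagger\|\le r/4,\ \|A(z-x^\dagger)\|\le d_n\big\}\ge0.$$

Since $d_n\to0$, Lemma 3.1 and lower semi-continuity give $\omega_n\to0$. Put $\eta_n=\max\{s_n,(\omega_n+1/n)^{1/2}\}$ and $\alpha_n=s_n^2/\eta_n$. Then $\alpha_n\le s_n\to0$ and $\delta_n^2/\alpha_n\le(r+1)^2\eta_n\to0$.

Suppose that $z$ minimises $\mathcal T_{\alpha_n}(\cdot,y^{(n)})$ and $\|z-x^\dagger\|\le r/4$. Comparison with $\xi^{(n)}$ gives

$$\|Az-y^{(n)}\|^2\le\alpha_n\big(\mathcal R(\xi^{(n)})-\mathcal R(z)\big).$$

This implies first $\|A(z-x^\dagger)\|\le d_n$, and then $\|Az-y^{(n)}\|^2\le\alpha_n(\omega_n+1/n)\le s_n^2\eta_n$. On the other hand,

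$$\|Az-y^{(n)}\|\ge\langle A(\xi^{(n)}-x^\dagger),g_{j_n}\rangle-\langle z-x^\dagger,A^*g_{j_n}\rangle\ge s_n(r/2-1/n).$$

For large $n$ these bounds are incompatible. So no minimiser lies within $r/4$ of the only solution $x^\dagger$, and W1 or W3 fails. □

## 6 Characterisation of Well-posedness

As before, $K$ is an arbitrary fixed injective operator with non-closed range.

**Theorem 6.1 (General Penalties).** *For admissible $\mathcal R$ the following are equivalent:*

1. *$\rho=+\infty$ and $\mathcal R$ has the Radon–Riesz property.*
2. *The method is well-posed for every injective operator.*
3. *The method is well-posed for $KU$ for every $U\in\mathcal O$.*

*Proof.* Propositions 4.2 and 4.3 give $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $\rho<\infty$, then Item 3 fails by Proposition 5.3 and Theorem 5.5. If the Radon–Riesz property is missing, it fails by Proposition 5.6. □

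For separable penalties, existence alone forces the other two properties.

**Theorem 6.2 (Separable Penalties).** *Let $\mathcal R$ have the form (1) and satisfy D1. The following are equivalent:*

1. *D2 and D3 hold.*
2. *The method is well-posed for every operator with the FBI property.*
3. *W1 holds for $KU$ for every $U\in\mathcal O$.*

*If M holds, these statements are also equivalent to well-posedness for every operator.*

*Proof.* By Proposition 3.3, Item 1 says that $\rho=+\infty$. Propositions 4.2 and 4.3, in situation (b), then give Item 2, and under M they give well-posedness for every operator. Either conclusion implies Item 3. If $\rho<\infty$, then Item 3 fails by Proposition 5.3 and Theorem 5.5. □

**Corollary 6.3 (Weighted Penalties).** *Assume D1 in the weighted case. The method is well-posed for every injective operator if and only if*

$$\sum_\lambda\sup_{t\in\mathbb R}\big(\min\{t^2,1\}-c\,w_\lambda\phi(t)\big)<\infty\quad\text{for some }c>0,$$

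*and, in addition, $\lim_{|t|\to\infty}\phi(t)=+\infty$ or $\lim_\lambda w_\lambda=+\infty$. If $\phi$ satisfies C2 or is monotone on each half-line, the same conditions characterise well-posedness for every operator.*

*Proof.* Under D3 both factors in (2) are positive, so D2 holds exactly when one of them is infinite. Moreover, under D3 either additional assumption on $\phi$ implies M. Now apply Theorem 6.2. □

**Corollary 6.4 (Threshold for a Single Solution).** *Let $\mathcal R$ have the form (1) and satisfy D1, and let $x^\dagger\in\operatorname{Dom}\mathcal R$. Then $\mathcal R(x^\dagger)<\rho$ if and only if every injective $A$ has the following property: for all data with $\|y^\delta-Ax^\dagger\|\le\delta$, minimisers exist whenever $\alpha$ and $\delta^2/\alpha$ are small enough, and they converge to $x^\dagger$ as both quantities tend to zero.*

*Proof.* If $\mathcal R(x^\dagger)<\rho$, then $\rho>0$, so D3 holds. Proposition 4.2 gives existence for $\delta^2/\alpha<\rho-\mathcal R(x^\dagger)$, and Proposition 4.3 gives convergence. If $\mathcal R(x^\dagger)\ge\rho$, then $\rho<\infty$, and the property fails by Proposition 5.3 and Item 3 of Theorem 5.5. □

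**Remark 6.5.** For real-valued $\phi_\lambda$ vanishing at zero, lower semi-continuity is itself necessary for well-posedness. Suppose that $t_k\to t$ and $\lim_k\phi_\mu(t_k)<\phi_\mu(t)$. Take $A=\mathrm{Id}$, $y=te_\mu$, $y^{(k)}=t_ke_\mu$ and $\alpha_k=|t_k-t|$. Any minimisers satisfy $\mathcal R(x^{(k)})\le\phi_\mu(t_k)$, so W1 or W3 fails. ■

## 7 Summary

Among admissible penalties on $\ell^2$, well-posedness for all injective operators is equivalent to an infinite critical level together with the Radon–Riesz property. For separable penalties satisfying D1, this amounts to the explicit conditions D2 and D3, which under M cover all operators. In the weighted setting of [6], the polynomial growth condition at zero is replaced by a series criterion, and growth of $\phi$ at infinity can be exchanged for growth of the weights. No further weakening is possible, even for one prescribed injective operator with non-closed range, unless the basis is restricted.

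When the critical level of such a separable penalty is finite, it marks exactly which solutions of finite penalty are recovered for all injective operators. Below it, the linear convergence theory for sparse solutions remains valid. Above it, in a generic basis, no choice of the regularisation parameter gives convergence.
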